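# Greedy Hyper-Sphere Quantization with One-Time Devices: How Many Messages Must Each Device Send?

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy version of hyper-sphere quantization (HSQ) is biased, and federated devices that take part only once cannot correct the bias by error feedback. We ask how many greedy messages each device must send before the coordinator can correct it. We consider $n$ devices drawn from a population of smooth, strongly convex losses with bounded minimizers, and allow any coordinator. For an orthonormal codebook with segment length $d'\ge2$, the number of messages needed for a polynomial rate is linear in $d'$. With at most $d'/2$ messages per device, the worst-case squared error is at least $\exp(-O(\sqrt{\log n}))$. With $d'+1$ messages, error $O(n^{-1/(d'+2)})$ is attainable. For every finite spanning codebook, one message leaves a constant error, while $O(\log n)$ messages give the optimal error $O(1/n)$. The logarithm is necessary for orthonormal codebooks with $d'\ge4$. All rates hold for fixed dimension, codebook and loss class.

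## 1 Introduction

Federated learning seeks the minimizer $x^\star$ of a population loss

$$F(x)=\mathbb E_{f\sim\mathcal P}[f(x)],\qquad x\in\mathbb R^d, \tag{1}$$

where each device holds one loss $f$. HSQ (Dai et al., 2019) reduces the cost of reporting $\nabla f(x)$ by cutting it into segments of length $d'$ and describing each segment by a codeword and a scalar. Unbiased-HSQ draws the codeword at random. Greedy-HSQ takes the codeword most correlated with the segment, and it performs better in the experiments of Dai et al.

Greedy selection is biased. Dai et al. set aside error feedback, the usual remedy, because a device may not be selected again soon. Their guarantee for Greedy-HSQ uses a batch size that grows with the number of iterations. The coordinator, however, can do more than average. It sees many devices, chooses the points at which they compute gradients, and can ask each of them several questions. This leads to two questions. *Can the coordinator make up for the bias by recruiting more devices? If so, how many messages does it need from each one?*

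**Table 1.** Minimax squared error with $n$ devices, for an orthonormal codebook with $d'\ge2$, under Assumptions 1 and 2.

| Messages per device | Lower bound | Upper bound |
|---|---|---|
| $k=1$ | $\Omega(1)$ | $O(1)$ |
| $k\le d'/2$ | $\exp(-O(\sqrt{\log n}))$ | $O(1)$ |
| fixed $k\ge d'+1$ | $n^{-2/(d'-1)-o(1)}$ | $O(n^{-1/(d'+2)})$ |
| $k\ge K\log n$, $K$ large enough | $\Omega(1/n)$ | $O(1/n)$ |

Table 1 gives the answers, and its second row is the main result. A message contains $d/d'$ scalars. A polynomial rate therefore requires an upload budget of more than $d/2$ scalars per device, whatever the segment length. Unbiased-HSQ attains $O(1/n)$ with one message.

The obstacle is a sampling bias. A small component of the gradient is reported only where the other components of its segment are smaller still. If those components have Hessian $H$, this region has volume proportional to $1/\det H$, so some devices are seen there more often than others. Correcting for this requires the determinant. With $k$ queries, the coordinator observes $H$ along only $k-1$ directions.

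**Contributions** First, we prove a lower bound against every coordinator, including adaptive and randomized ones, using the Cayley identity for symmetric determinants. Second, we give a coordinator that uses $d'+1$ messages per device, which locates the threshold for polynomial rates within a factor of two for orthonormal codebooks. Third, we determine the order of the error with one message, and the order of the budget needed for error $O(1/n)$ when the codebook is orthonormal and $d'\ge4$.

**Notations** We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbb B_t$ for the centered ball of radius $t$. The letter $K$ denotes a positive constant that may change from line to line. It and the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$, the codebook and the loss parameters $\mu,L,R$. They do not depend on $n$, $k$ or the auxiliary parameters $\delta,\epsilon,J$.

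## 2 Related Work

**Biased Gradient Compression** Sign compression can prevent convergence (Karimireddy et al., 2019), and distributed gradient descent with Top-1 compression can diverge on strongly convex quadratics (Beznosikov et al., 2020). These examples concern particular update rules. Error feedback (Stich et al., 2018; Richtárik et al., 2021) restores convergence with memory on the device. Ortega et al. (2024) keep devices stateless by having them compress the difference from a broadcast aggregate, under a bound on gradient dissimilarity. Both remedies change what is compressed. We keep the greedy message unchanged and bound what any update rule can do with it.

**Recovery from Partial Observations** The slope of a convex function that is bounded below determines it up to a constant (Boulmezaoud et al., 2018). This recovery is stable when minimizers exist (Daniilidis & Drusvyatskiy, 2023). It uses the slope of one function at all points, whereas we see each function at $k$ points. Our one-message result is close in spirit to the non-identifiability of competing risks (Tsiatis, 1975). Here the observer also chooses the point, and the hidden quantities must form the gradient of a convex function.

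**Techniques** Our path identity is a constrained form of De Giorgi's variational interpolation (see Ambrosio et al., 2008). The two estimators adapt simplicial fixed-point methods (Scarf, 1967) and the local Frank–Wolfe method of Garber & Hazan (2016). The lower bounds combine Le Cam's two-point method with moment matching (Lepski et al., 1999). Their signed measures are analogous to the designs used in Nullstellensatz lower bounds (Beame et al., 1998). The symmetric Cayley identity is due to Gårding (1948), and we use the version for all minors in Caracciolo et al. (2013).

## 3 Greedy-HSQ with One-Time Devices

The codebook $\mathbf C=[c_1,\dots,c_m]$ consists of unit vectors spanning $\mathbb R^{d'}$, where $d'\ge2$ divides $d$. On receiving a point $x$, a device computes $\nabla f(x)$. For each segment $g$ of this gradient, it returns the first codeword $c$ maximizing $|g^Tc|$ and the exact pseudo-norm $u=g^Tc$. This reply is one *message*.

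There are $n$ devices, and each answers at most $k$ queries. The coordinator may choose the points and the order of the queries using all previous replies and its own randomness. It finally outputs $\hat x$. The losses are $\mu$-strongly convex and $L$-smooth, with minimizers in $\mathbb B_R$.

### 3.1 Coordinator Algorithms

Put $\kappa=L/\mu$. Since $\|\nabla F(0)\|\le LR$, we have $x^\star\in\mathbb B_{\kappa R}$. Fix $x$ in this ball and one segment. The *slice* $h(v)$ is the device's loss after adding $v\in\mathbb R^{d'}$ to that segment of $x$. Its minimizer has norm at most $\kappa(\kappa+1)R$.

Let $P=\operatorname{conv}\{\pm c_i\}$. Choose a constant $S$ such that $SP$ contains the ball of radius $1+\kappa(\kappa+1)R$. For $\|v\|\le1$ and $0\le s\le S$, define

$$y(v,s)=\arg\min_{y\in v+sP}h(y),\qquad \lambda(v,s)=\max_i\left|c_i^T\nabla h(y(v,s))\right|.$$

A message $(u,c)$ at a point $y$ of the slice gives $q(y)=-\operatorname{sign}(u)c$, which minimizes $\nabla h(y)^Tq$ over $q\in P$. When $u=0$ we take $q(y)=c$. The next two algorithms use this fact to estimate $\lambda(v,s)$ at a resolution $\delta\in(0,1)$.

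> **Algorithm 1: Slope Estimation, Simplex Version**
>
> **Input:** $v,s,\delta$. **Output:** $\hat\lambda(v,s)$.
>
> 1. Take the standard triangulation of $\mathbb R^{d'}$ into congruent simplices of diameter $\delta$. Draw $\Sigma$ uniformly from the $M$ simplices that meet $\mathbb B_{S+2}$.
> 2. Query its $d'+1$ vertices. Let $\Phi$ be the affine map with $\Phi(y)=y-v-s\,q(y)$ at each vertex $y$.
> 3. Set $\omega_\Sigma=\operatorname{sign}(\det\nabla\Phi)\cdot\operatorname{vol}(\Phi(\Sigma)\cap\mathbb B_\delta)/\operatorname{vol}(\mathbb B_\delta)$.
> 4. Return $M\omega_\Sigma|u_\Sigma|$, where $u_\Sigma$ is the pseudo-norm at the first vertex.

> **Algorithm 2: Slope Estimation, Search Version**
>
> **Input:** $v,s,\delta$, and the constants $K_0,N_0$ of Section A.2. **Output:** $\hat\lambda(v,s)$.
>
> 1. Put $A=[\mathbf C,-\mathbf C]$. Start with any probability vector $w\in\mathbb R^{2m}$ and $\rho=2$.
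> 2. While $S\rho>\delta$:
>    - Set $\underline w_i=\max(w_i-K_0\rho,0)$ and $P'=A\underline w+(1-\sum_i\underline w_i)P$.
>    - Run $N_0$ Frank–Wolfe steps for $p\mapsto h(v+sp)$ on $P'$, using $q$ as the linear oracle.
>    - Write the result as $Aw$ with $w$ a probability vector, and halve $\rho$.
> 3. Query $v+sAw$ and return $|u|$.

The coordinator starts at $x_1=0$ and uses a new device at each step $t=1,\dots,n$. It draws a coordinate $j$, a radius $s\in[0,S]$ and a sign $\sigma$, uniformly and independently. It takes the slice through $x_t$ in the segment containing $j$. With $e_j$ the corresponding unit vector, it forms

$$\hat g_t=\frac{dS}{\sqrt\delta}\,\sigma\hat\lambda(\sigma\sqrt\delta e_j,s)\,e_j
\quad\text{or}\quad
\hat g_t=\frac{dS}{2\sqrt\delta}\left(\hat\lambda(\sqrt\delta e_j,s)-\hat\lambda(-\sqrt\delta e_j,s)\right)e_j, \tag{2}$$

using Algorithm 1 or Algorithm 2, respectively. The next iterate is the projection of $x_t-\eta_t\hat g_t$ onto $\mathbb B_{\kappa R}$, where $\eta_t=2/(\mu(t+1))$. The output is $x_{n+1}$.

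### 3.2 Typical Codebooks

The lower bounds depend on one feature of the codebook. Call a subspace $\{0\}\ne V\subsetneq\mathbb R^{d'}$ *greedy-closed* if, for every nonzero $g\in V$, all codewords maximizing $|g^Tc|$ lie in $V$. Let $r$ be the largest dimension of such a subspace.

**Orthonormal Codebooks** The span of any $d'-1$ codewords is greedy-closed, so $r=d'-1$. This covers the standard basis and all its rotations.

**Incoherent Codebooks** Suppose $|c_i^Tc_j|\le\vartheta$ for $i\ne j$. Then $r\ge\ell$ whenever $\ell<d'$ and $(2\ell-1)\vartheta<1$, by the argument of Tropp (2004). Take a combination of $\ell$ codewords whose largest coefficient has absolute value one. Its absolute correlation is at least $1-(\ell-1)\vartheta$ with one of them, and at most $\ell\vartheta$ with any remaining codeword.

**Arbitrary Codebooks** The line through a codeword is greedy-closed, so $r\ge1$ always holds.

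### 3.3 Practical Considerations

HSQ normally quantizes the pseudo-norms too. The coordinator can simulate that step, so our lower bounds still apply. Our upper bounds use exact pseudo-norms and have large constants. They show what the messages contain as $n$ grows, and we do not claim that they are practical training methods.

## 4 Convergence Analysis

We first fix the assumptions and the error measure. All proofs are in the supplementary material.

**Assumption 1 (Losses).** For fixed $0<\mu<L$ and $R>0$, each loss is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and has its minimizer in $\mathbb B_R$. Additive constants are ignored.

**Assumption 2 (Devices).** The $n\ge2$ losses are independent draws from an unknown distribution $\mathcal P$. Each device uses the exact gradient of its own loss in all its messages.

**Definition 1 (Minimax error).** Let $\mathcal E(n,k)=\inf\sup_{\mathcal P}\mathbb E\|\hat x-x^\star\|^2$, where the infimum is over coordinators that take at most $k$ messages from each device.

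*Remark:* We always have $\mathcal E(n,k)=\Omega(1/n)$, because a mixture of the two losses $\frac\mu2\|x\pm Re_1\|^2$ encodes a Bernoulli mean. The output $\hat x=0$ gives $\mathcal E(n,k)=O(1)$.

### 4.1 Analysis for the Two Coordinators

The first lemma turns values of $\lambda$ into values of the loss.

**Lemma 1 (Path identity).** For $\|v\|,\|v'\|\le1$,

$$h(v)-\min h=\int_0^S\lambda(v,s)\,ds,\qquad |\lambda(v,s)-\lambda(v',s)|\le L\|v-v'\|.$$

**Lemma 2 (Estimation error).** Algorithm 1 uses $d'+1$ messages and satisfies $|\mathbb E\hat\lambda-\lambda|=O(\delta)$ and $\mathbb E\hat\lambda^2=O(\delta^{-d'})$. Algorithm 2 uses $O(1+\log(1/\delta))$ messages and satisfies $|\hat\lambda-\lambda|\le L\delta$.

In Algorithm 1, the weights $\omega_\Sigma$ sum to a topological degree, which equals one for every device. This removes the sampling bias.

**Theorem 1 (Upper bounds).** Under Assumptions 1 and 2, for every codebook,

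$$\mathcal E(n,d'+1)=O\big(n^{-1/(d'+2)}\big).$$

There is also a constant $K$ such that $\mathcal E(n,k)=O(1/n)$ whenever $k\ge K\log n$.

### 4.2 Analysis for Arbitrary Coordinators

Fix a greedy-closed subspace $V$ of dimension $r$, and put $\gamma=\min\{\frac12,\frac{L-\mu}{L+\mu}\}$. Call a smooth function $\phi:V\to\mathbb R$ *admissible* if $\|\nabla^2\phi-I\|\le\gamma$ everywhere and its minimizer lies in $\mathbb B_3$.

**Definition 2 (Design).** Let $\nu$ be a signed measure on admissible functions, with total mass $1$ and total variation $Z$. It is a *$(k,\epsilon,\Delta)$-design* if the following holds for every deterministic strategy making $k$ adaptive queries to $\nabla\phi$. If an event $E$ is determined by the answers and implies that some answer has norm at most $\epsilon$, then $|\nu(E)|\le Z\Delta$.

**Lemma 3 (Reduction).** If there is a $(k,\epsilon,\Delta)$-design with $0<\epsilon\le1$ and $4n\Delta\le1$, then $\mathcal E(n,k)=\Omega(\epsilon^2/Z^2)$.

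The main design is built from quadratics. The next lemma supplies a weight on Hessians that detects the determinant and cancels against observations along fewer than $r/2$ directions.

**Lemma 4 (Cancellation).** For each integer $J\ge1$ there is a smooth function $w$ on the symmetric $r\times r$ matrices, supported in $\{\|H-I\|\le\gamma\}$, such that:

1. $\int w(H)\det H\,dH=1$ and $\int|w(H)|\det H\,dH\le K^J$.
2. If $W\subset\mathbb R^r$ is a subspace with $2\dim W<r$ and $T$ is a polynomial of degree less than $J$, then $w(H)T(H^{-1})$ integrates to zero over every translate of $\{H:HW=0\}$.

**Theorem 2 (No polynomial rate).** Under Assumptions 1 and 2, if $2k\le r+1$, then

$$\mathcal E(n,k)\ge\exp\big(-K\sqrt{\log n}\big).$$

For an orthonormal codebook, this holds for every $k\le d'/2$.

With one message, the cancellation can be made exact.

**Theorem 3 (One message).** Under Assumptions 1 and 2, for every codebook, $\mathcal E(n,1)=\Omega(1)$.

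Theorem 3 also describes stochastic optimization in which every message is computed from one fresh sample. The last theorem limits what larger budgets can achieve.

**Theorem 4 (Any budget).** Under Assumptions 1 and 2, for each $0<p<r$ there is a constant $K_p$ such that, for all $k\ge1$,

$$\mathcal E(n,k)\ge K_p^{-k}\,n^{-2/p}.$$

In particular, if $r\ge3$, error $O(1/n)$ requires $k=\Omega(\log n)$.

## 5 Conclusions

For smooth, strongly convex losses with bounded minimizers and an orthonormal codebook, the smallest number of greedy messages per device that permits a polynomial rate exceeds $d'/2$ and is at most $d'+1$. Longer segments make each message cheaper and raise the required number of messages in proportion. We have not determined the exact threshold, nor whether the error tends to zero at all when $2\le k\le d'/2$. For overcomplete codebooks, our lower bounds depend on $r$, which may be much smaller than $d'$.

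# Supplementary Material

## A Proofs of the Upper Bounds

We use two published facts.

- **Hoffman (1952).** The distance from a point to the nonempty solution set of a finite system of linear inequalities is at most a constant times the largest violation. The constant depends only on the coefficient matrix.
- **Jaggi (2013, Theorem 1).** After $N\ge1$ Frank–Wolfe steps for an $L$-smooth convex function on a compact convex set of diameter $D$, the optimality gap is at most $2LD^2/(N+2)$.

### A.1 Proof of Lemma 1

Put $\psi(s)=h(y(v,s))$, $y=y(v,s)$ and $g=\nabla h(y)$. Optimality gives $g^T(y-v)=-s\lambda(v,s)$. By convexity of $h$,

$$\psi(s')\ge\psi(s)+g^T(y(v,s')-y)\ge\psi(s)-(s'-s)\lambda(v,s).$$

Thus $-\lambda(v,s)$ is a subgradient of $\psi$ at every $s\in[0,S]$, and $\psi(0)-\psi(S)=\int_0^S\lambda(v,s)\,ds$. The choice of $S$ gives $\psi(S)=\min h$.

Now put $y'=y(v',s)$ and $g'=\nabla h(y')$. Both $y-v$ and $y'-v'$ lie in $sP$. Adding their optimality conditions gives

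$$(g-g')^T(y-y')\le(g-g')^T(v-v').$$

The left side is at least $\|g-g'\|^2/L$ by cocoercivity. Hence $\|g-g'\|\le L\|v-v'\|$, which proves the second claim. ∎

### A.2 Proof of Lemma 2

**Algorithm 1.** Define $\Phi$ on every simplex by the rule in step 2. The pieces form a continuous map on $\mathbb R^{d'}$ with $\|\Phi(y)-y\|\le S+1$. This map is properly homotopic to the identity and so has degree one. For almost every point, the signed number of simplices whose images contain it is therefore one. Averaging over $\mathbb B_\delta$ gives $\sum_\Sigma\omega_\Sigma=1$. Only simplices meeting $\mathbb B_{S+2}$ contribute.

Suppose $\omega_\Sigma\ne0$, and let $y_0,\dots,y_{d'}$ be its vertices. Some convex combination $y=\sum\alpha_iy_i$ has $\|\Phi(y)\|\le\delta$. The point $y'=v+s\sum\alpha_iq(y_i)$ is then within $2\delta$ of every $y_i$.

The gradient $\nabla h(y_i)$ lies in the polyhedral cone

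$$\mathcal N_i=\{g:\ g^Tq(y_i)\le g^Tp\ \text{ for all }p\in P\}.$$

So $\nabla h(y')$ is within $2L\delta$ of each $\mathcal N_i$. These cones all contain zero, and only finitely many collections of them can occur. Hoffman's bound gives $\bar g\in\bigcap_i\mathcal N_i$ with $\|\bar g-\nabla h(y')\|\le K\delta$.

Write $y^*=y(v,s)$. Then $\bar g^T(y'-y^*)\le0$ and $\nabla h(y^*)^T(y'-y^*)\ge0$. Strong convexity yields

$$\mu\|y'-y^*\|^2\le(\nabla h(y')-\bar g)^T(y'-y^*).$$

Every contributing simplex thus lies within $K\delta$ of $y^*$. There are $O(1)$ such simplices. Each has $|\omega_\Sigma|\le1$ and $|u_\Sigma|=\lambda+O(\delta)=O(1)$. Since $M=O(\delta^{-d'})$,

$$\mathbb E\hat\lambda=\sum_\Sigma\omega_\Sigma|u_\Sigma|=\lambda+O(\delta),\qquad \mathbb E\hat\lambda^2=M\sum_\Sigma\omega_\Sigma^2u_\Sigma^2=O(\delta^{-d'}).$$

**Algorithm 2.** The case $s=0$ is immediate. Otherwise, $p\mapsto h(v+sp)/s^2$ is $\mu$-strongly convex and $L$-smooth. Let $p^*$ minimize it over $P$. We show that $\|Aw-p^*\|\le\rho$ throughout, as is true initially.

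Hoffman's bound gives a constant $K_0$, depending only on $A$, and a probability vector $w^*$ with $Aw^*=p^*$ and $\|w^*-w\|_\infty\le K_0\rho$. Thus $w^*\ge\underline w$, so $p^*\in P'\subset P$.

The set $P'$ is a scaled translate of $P$, so one message supplies its linear oracle. Its diameter is at most $4mK_0\rho$. After $N_0=\lceil256\kappa m^2K_0^2\rceil$ steps, the squared distance to $p^*$ is at most

$$\frac{4\kappa(4mK_0\rho)^2}{N_0+2}\le\frac{\rho^2}4.$$

The final query is therefore within $\delta$ of $y(v,s)$. ∎

### A.3 Proof of Theorem 1

By Lemmas 1 and 2, the $j$-th coordinate of either estimator in (2) has mean, given $x_t$ and $f$,

$$\frac{h(\sqrt\delta e_j)-h(-\sqrt\delta e_j)}{2\sqrt\delta}+O(\sqrt\delta)=\partial_jf(x_t)+O(\sqrt\delta).$$

As an estimator of $\nabla F(x_t)$, it therefore has bias at most $b=O(\sqrt\delta)$. Its second moment is at most $G^2=O(\delta^{-d'-1})$ for Algorithm 1. For Algorithm 2, the Lipschitz bound of Lemma 1 gives $G^2=O(1)$.

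Let $E_t=\mathbb E\|x_t-x^\star\|^2$. Strong convexity and Young's inequality give

$$E_{t+1}\le(1-\mu\eta_t)E_t+\eta_tb^2/\mu+\eta_t^2G^2.$$

Multiplying by $t(t+1)$ and summing,

$$E_{n+1}\le\frac{b^2}{\mu^2}+\frac{4G^2}{\mu^2(n+1)}.$$

Take $\delta=n^{-1/(d'+2)}$ for Algorithm 1 and $\delta=1/n$ for Algorithm 2. ∎

The same recursion with $b=0$ gives the rate quoted for Unbiased-HSQ.

## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 3

It suffices to use losses whose Hessians are within $\gamma$ of $I$ and whose minimizers lie in $\mathbb B_4$. Replacing $f(x)$ by $\frac{L+\mu}2(R/4)^2f(4x/R)$ then gives Assumption 1, and rescales queries and pseudo-norms by known constants.

**Hiding a sign.** By compactness, there is $\zeta\in(0,1]$ such that, for all $g\in V$,

$$\max_{c_i\in V}|g^Tc_i|\ge\max_{c_i\notin V}|g^Tc_i|+\zeta\|g\|.$$

Hence the segments $g$ and $g+g'$ produce the same reply whenever $g'\in V^\perp$ and $\|g'\|<\zeta\|g\|$.

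Fix a unit vector $e\in V^\perp$. Choose a smooth function $B$ on $V^\perp$, supported in the unit ball, with $\|\nabla B\|\le1$ and $\|\nabla^2B\|\le\gamma$, and with $B(z)=\gamma'e^Tz$ on $\mathbb B_{1/2}$ for some $\gamma'\in(0,\frac12]$.

Write the first segment of $x$ as $(y,z)\in V\times V^\perp$ and the remaining coordinates as $x'$. For $\theta=\zeta\epsilon/2$ and $\sigma=\pm1$, set

$$f_{\phi,\sigma}(x)=\phi(y)+\tfrac12\|z\|^2+\sigma\theta^2B(z/\theta)+\tfrac12\|x'\|^2.$$

If $\|z\|>\theta$, the gradient does not depend on $\sigma$. Otherwise, its $z$-component has norm at most $2\theta=\zeta\epsilon$. A message can therefore depend on $\sigma$ only when $\|\nabla\phi(y)\|\le\epsilon$. Call such a query a *hit*.

**Two populations.** Draw $\phi$ from $|\nu|/Z$, and let $\chi(\phi)$ be the sign of $\nu$ at $\phi$. Let $\mathcal P_\pm$ be the law of $f_{\phi,\pm\chi(\phi)}$. Since $\mathbb E\chi=1/Z$, the two population minimizers have $z$-components $\mp\gamma'\theta e/Z$.

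**Indistinguishability.** Change the law of one device from $\mathcal P_+$ to $\mathcal P_-$. Condition on the other losses and on the coordinator's randomness. Let $\hat x_\sigma(\phi)$ be the output when this device holds $f_{\phi,\sigma}$.

For a measurable set $U$, let $E_\sigma$ be the event that this run makes a hit on the device and that $\hat x_\sigma(\phi)\in U$. The runs for the two signs coincide until the first hit. The change in $\Pr(\hat x\in U)$ therefore has absolute value

$$\frac1Z\left|\int\big(\mathbf 1_U(\hat x_+)-\mathbf 1_U(\hat x_-)\big)\,d\nu\right|=\frac{|\nu(E_+)-\nu(E_-)|}{Z}\le2\Delta.$$

The inequality holds because, for fixed $\sigma$, the run can be simulated with $k$ queries to $\nabla\phi$.

Changing the devices one at a time shows that the two output laws have total variation distance at most $2n\Delta\le\frac12$. Under one of the populations, the error is then at least $\gamma'\theta/Z$ with probability at least $\frac14$. ∎

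### B.2 Proof of Lemma 4

Let $\partial$ be the symmetric matrix of operators $\frac{1+\delta_{ij}}2\,\partial/\partial H_{ij}$, with $\delta_{ij}$ the Kronecker symbol, and put $\mathcal D=\det\partial$. The symmetric Cayley identity (Caracciolo et al., 2013, Theorem 2.2) states that, for index sets $I,I'$ of size $\ell$ and an integer $s\ge1$,

$$\det(\partial_{I,I'})(\det H)^s=\pm\prod_{i=0}^{\ell-1}\Big(s+\frac i2\Big)\cdot(\det H)^{s-1}\det H_{I^c,I'^c}. \tag{3}$$

The sign is positive when $I=I'$, and the empty minor equals one. In particular,

$$\mathcal D^J(\det H)^J=b_J:=\prod_{s=1}^J\prod_{i=0}^{r-1}\Big(s+\frac i2\Big)\ge(J!)^r.$$

Fix a smooth probability density on symmetric matrices, supported in the unit ball. Rescale it to radius $\gamma/J$, take its $J$-fold convolution, and translate by the identity matrix. The resulting density $\varrho$ is supported in $\{\|H-I\|\le\gamma\}$. Applying one copy of $\mathcal D$ to each factor gives $\|\mathcal D^J\varrho\|_{L^1}\le(KJ^r)^J$. Define

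$$w(H)=(-1)^{rJ}\,b_J^{-1}(\det H)^{J-1}\,\mathcal D^J\varrho(H).$$

**Part 1.** Integration by parts gives $\int w\det H=1$. Also,

$$\int|w|\det H\le\frac{2^{rJ}(KJ^r)^J}{(J!)^r}\le K^J.$$

**Part 2.** We may assume that $T$ is a monomial. By Cramer's rule, $Q(H)=(\det H)^{J-1}T(H^{-1})$ is, up to sign, a product of $J-1$ minors of $H$.

For a complex symmetric matrix $\Xi$, put $\hat\varrho(\Xi)=\int e^{\operatorname{tr}H\Xi}\varrho(H)\,dH$. This is an entire function. Integration by parts gives

$$\int w(H)T(H^{-1})e^{\operatorname{tr}H\Xi}\,dH=b_J^{-1}\,Q(\partial_\Xi)\big[(\det\Xi)^J\hat\varrho(\Xi)\big]. \tag{4}$$

Apply a minor of $\partial_\Xi$ to a product $F_1F_2$. The result is a signed sum of terms, each a minor of $\partial_\Xi$ applied to $F_1$ times a minor applied to $F_2$. This is the Leibniz rule combined with the expansion of the determinant of a sum.

By (3), each minor therefore maps $(\det\Xi)^s$ times an entire function to $(\det\Xi)^{s-1}$ times an entire function. Only $J-1$ minors act in (4), so a factor $\det\Xi$ remains. The Fourier transform of $w(H)T(H^{-1})$ thus vanishes at every singular symmetric matrix.

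Let $v_1,\dots,v_\ell$ be a basis of $W$. The orthogonal complement of $\{H:HW=0\}$ consists of the matrices $\sum_i(v_i\xi_i^T+\xi_iv_i^T)$ with $\xi_i\in\mathbb R^r$. They have rank at most $2\ell<r$, so the Fourier transform vanishes on this complement. By the Fourier slice theorem, the integrals over translates of $\{H:HW=0\}$ vanish. This holds for every translate, since the integrand is smooth and compactly supported. ∎

### B.3 Proof of Theorem 2

Identify $V$ with $\mathbb R^r$, and fix $J\ge1$ and $0<\epsilon\le\frac12$. Convolve a fixed smooth density supported in $\mathbb B_{1/2}$ with $J$ copies of it rescaled to $\mathbb B_{1/(2J)}$. The resulting density $\pi$ is supported in $\mathbb B_1$. Its $J$-th derivative along any unit vector is bounded by $(KJ)^J$.

Give the quadratic $\phi_{H,a}(y)=\frac12y^THy-a^Ty$ the signed density

$$p(H,a)=w(H)\,\pi(H^{-1}a),$$

with $w$ from Lemma 4. This defines a measure $\nu$ on admissible functions. Integrating out $a$ shows that its mass is $1$ and its total variation is $Z=\int|w|\det H\le K^J$. We compare it with the positive measure $\tilde\nu$ of density

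$$\tilde p(H,a)=|w(H)|\,\mathbf 1\{\|H^{-1}a\|\le2\}.$$

The mass of $\tilde\nu$ is $Z\operatorname{vol}(\mathbb B_2)$, and $p=0$ wherever $\tilde p=0$.

**Conditioning on the answers.** Fix an adaptive strategy. Its answers $g_1,\dots,g_k$ determine its queries $y_1,\dots,y_k$ and the affine space

$$\mathcal A=\{(H,a):Hy_i-a=g_i\text{ for all }i\}.$$

Under the normalized measure $\tilde\nu$, the conditional law of $(H,a)$ given the answers has density proportional to $\tilde p$ on $\mathcal A$. This follows by induction and Fubini's theorem: given the earlier answers, the next answer is a fixed affine function of $(H,a)$. For any event $E$ determined by the answers, it follows that

$$\nu(E)=\int_E\frac{\int_{\mathcal A}p}{\int_{\mathcal A}\tilde p}\,d\tilde\nu. \tag{5}$$

**Cancellation.** Suppose $\|g_t\|\le\epsilon$ for some $t$. Parametrize $\mathcal A$ by $H$, with $a=Hy_t-g_t$. The Jacobian is constant, and $H$ ranges over a translate of $\{H:HW=0\}$, where $W=\operatorname{span}\{y_i-y_t\}$. We have $2\dim W\le2(k-1)<r$.

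On $\mathcal A$,

$$p=w(H)\,\pi(y_t-H^{-1}g_t).$$

Expand $\pi$ at $y_t$ to degree $J-1$. The Taylor polynomial is a polynomial of degree less than $J$ in the entries of $H^{-1}$. By Lemma 4, its contribution to $\int_{\mathcal A}p$ is zero.

On the support of $w$ we have $\|H^{-1}g_t\|\le2\epsilon\le1$. The remainder is thus at most $(KJ)^J(2\epsilon)^J/J!\le(K\epsilon)^J$ in absolute value. It vanishes unless the segment from $y_t$ to $H^{-1}a$ meets $\mathbb B_1$, which forces $\|H^{-1}a\|\le2$. Therefore

$$\left|\int_{\mathcal A}p\right|\le(K\epsilon)^J\int_{\mathcal A}\tilde p.$$

By (5), $\nu$ is a $(k,\epsilon,(K_1\epsilon)^J)$-design for a constant $K_1\ge2$.

**Choice of parameters.** Take $\epsilon=(4n)^{-1/J}/K_1$. Lemma 3 gives

$$\mathcal E(n,k)\ge K^{-J}n^{-2/J}.$$

The choice $J=\lceil\sqrt{\log n}\,\rceil$ completes the proof. ∎

### B.4 Proof of Theorem 3

The proof of Lemma 3 works for any greedy-closed subspace, so take $V$ to be the line through a codeword. Let $G$ be a smooth function with $0\le G'\le1$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Consider two families of admissible functions:

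$$\phi'(y)=y+\gamma G(y)-a,\quad a\in[-3,3+\gamma];\qquad\qquad \phi'(y)=y-a,\quad a\in[-3,3].$$

Give the first family the measure $da/\gamma$ and the second $-da/\gamma$. The total mass is $1$, and $Z=(12+\gamma)/\gamma$. At a query $y$, the answer has signed density

$$g\mapsto\gamma^{-1}\Big(\mathbf 1\{-3\le y+\gamma G(y)-g\le3+\gamma\}-\mathbf 1\{-3\le y-g\le3\}\Big).$$

Let $|g|\le1$. If $|y|\le1$, both indicators equal one. If $y>1$, both reduce to $y-g\le3$. If $y<-1$, both reduce to $y-g\ge-3$. The density therefore vanishes on $[-1,1]$, and we have a $(1,1,0)$-design. Lemma 3 applies for every $n$. ∎

### B.5 Proof of Theorem 4

Here the design is a probability measure, so $Z=1$. Fix a smooth map $\Psi:V\to V$, supported in $\mathbb B_1$, with $\Psi(y)=y$ on $\mathbb B_{1/2}$. Draw $a_0,a_1,\dots$ independently and uniformly from $\mathbb B_\alpha$, for a small constant $\alpha\le\frac14$. Put $b_j=\sum_{i<j}4^{-i}a_i$ and, for an integer $\ell\ge1$,

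$$\phi(y)=\tfrac12\|y\|^2-\sum_{j<\ell}16^{-j}a_j^T\Psi\big(4^j(y-b_j)\big).$$

Let $U_j$ be the ball of radius $4^{-j}$ about $b_j$. The ball $U_{j+1}$ lies in the concentric half of $U_j$, where the $j$-th term is affine. At each point, at most one term of the sum therefore has nonzero Hessian. For small $\alpha$, the function $\phi$ is admissible and has minimizer $b_\ell$. With $\epsilon=4^{-\ell}/2$, strong convexity shows that $\|\nabla\phi(y)\|\le\epsilon$ implies $y\in U_\ell$.

Define the depth of a query as the largest $j\le\ell$ for which it lies in $U_j$, or $-1$ if there is none. Both the event that a given query has depth $j$ and its answer on that event depend only on $a_0,\dots,a_j$.

Let $N_t$ be the largest depth among the first $t$ queries, with $N_0=-1$. By induction, $N_t$ is a stopping time for the sequence $(a_j)$. Given $N_t$ and $a_0,\dots,a_{N_t}$, the next query is fixed, and the later $a_j$ are independent and uniform.

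For $i\ge2$, the center $b_{N_t+i}$ contains the independent summand $4^{-N_t-1}a_{N_t+1}$. Comparing volumes gives the conditional bound

$$\Pr(N_{t+1}-N_t\ge i)\le(4^{1-i}/\alpha)^r.$$

Since $p<r$, the conditional expectation of $4^{p(N_{t+1}-N_t)}$ is at most a constant $K'_p$. Markov's inequality yields

$$\Pr(N_k=\ell)\le(K'_p)^k4^{-p\ell}=:\Delta.$$

The law of $\phi$ is thus a $(k,\epsilon,\Delta)$-design. Choose the smallest $\ell$ with $4n\Delta\le1$. Then $\epsilon\ge\frac18\big(4n(K'_p)^k\big)^{-1/p}$, and Lemma 3 gives the stated bound. If $r\ge3$, take $p=5/2$. Error $O(1/n)$ then forces $K_p^k=\Omega(n^{1/5})$, so $k=\Omega(\log n)$. ∎
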